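\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks, linkcolor=black, citecolor=blue]{hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\del}{\mathrm{del}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\title{Asymptotic Optimality of Random Inscribed Polytopes in High Dimensions and the Density of Sphere Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best volume approximation of smooth convex bodies in $\R^{n+1}$ by inscribed polytopes, and optimal linear interpolation of smooth convex functions of $n$ variables, are governed by affine surface area and by Gruber's constant $\del_n$. We prove that $\kappa_n\del_n^{n/2}\sim n/e$ as $n\to+\infty$, where $\kappa_n$ is the volume of the unit ball. Hence, for bodies of class $C^2_+$, when first the number of vertices and then the dimension tend to infinity, suitably distributed random polytopes need only $1+o(1)$ times as many vertices as best inscribed polytopes. It also follows that every covering of $\R^n$ by equal balls has density at least $(e^{-1/2}-o(1))\,n$. This is asymptotically $e$ times the bound of Coxeter, Few and Rogers.
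\end{abstract}

\section{Introduction}
Let $C\subset\R^{n+1}$ be a convex body of class $C^2_+$ with Gaussian curvature $\kappa_C$ and \textit{affine surface area}
\[
\Omega(C)=\int_{\operatorname{bd}C}\kappa_C(x)^{\frac1{n+2}}\dif\mathcal H^n(x).
\]
Write $\delta(C,\mathcal P^i_m)$ for the least volume of $C\setminus P$ among polytopes $P\subset C$ with at most $m$ vertices. Gruber \cite{gruber2} proved that
\begin{align}\label{gruber}
\delta(C,\mathcal P^i_m)\sim\frac{\del_n}{2}\,\Omega(C)^{\frac{n+2}{n}}\frac1{m^{\frac2n}}
\end{align}
as $m\to+\infty$. The \textit{Delone triangulation number} $\del_n$ depends only on $n$, and its value is known only for $n=1,2$.

Formulas of this kind also hold for convex functions. Ba\^eta \cite{baeta} treated weighted approximation from below by maxima of $m$ affine functions, where the constant is Zador's quantization constant. Chen and Xu \cite{chenxu} treated approximation from above. For a convex function $f$ of class $C^2_+$ on a bounded convex domain $B\subset\R^n$, the least $L^1$ error of linear interpolation on a triangulation with $m$ vertices is asymptotic to
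\[
\frac{\del_n}{2}\left(\int_B(\det\D^2f(x))^{\frac1{n+2}}\dif x\right)^{\frac{n+2}{n}}\frac1{m^{\frac2n}}.
\]
These results describe completely how the error depends on the body or the function. They leave open the size of the constant, and with it the question of how much can be gained by placing the vertices well.

The natural benchmark is a random choice. Suppose that $m$ points of $\operatorname{bd}C$ are chosen independently, with density proportional to $\kappa_C^{1/(n+2)}$. Sch\"utt and Werner \cite{sw}, extending a result of M\"uller \cite{muller} for the ball, showed that the expected volume missed by their convex hull satisfies \eqref{gruber} with $\del_n$ replaced by
\begin{align}\label{ran}
\ran_n=\frac{n}{n+2}\,\frac{\Gamma(n+2+\frac2n)}{(n+1)!}\,\kappa_n^{-\frac2n}.
\end{align}
Here $\kappa_n$ is the volume of the unit ball of $\R^n$. After work of Gordon, Reisner and Sch\"utt \cite{grs}, Mankiewicz and Sch\"utt \cite{ms} proved that $\ran_n/\del_n=1+O(n^{-1}\log n)$. For further comparisons of random and best approximation, see \cite{ghk,hk}.

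However, the number of vertices needed for a given error is proportional to $\del_n^{n/2}$, and on this scale the last estimate leaves a factor of order $n$ undecided. A comparison with regular simplices due to Chen \cite{chen}, together with \eqref{ran}, gives
\begin{align}\label{known}
\bigl(e^{-2}-o(1)\bigr)\,n\le\kappa_n\del_n^{n/2}\le\kappa_n\ran_n^{n/2}=\bigl(e^{-1}+o(1)\bigr)\,n .
\end{align}
The left side is the value that a tiling of space by regular simplices would have, if there were one. We show that the truth is the right side.

\begin{teo}\label{teoprin}
We have
\[
\lim_{n\to+\infty}\frac{\kappa_n\del_n^{n/2}}{n}=\frac1e .
\]
Equivalently, $2\pi e\,\del_n=n+3\log n+\log\pi-2+o(1)$.
\end{teo}

Thus in high dimensions no arrangement saves a fixed proportion of the vertices over the random one.

\begin{cor}\label{random}
For every $\eta>0$ there is $n_0$ with the following property. If $n\ge n_0$, if $C\subset\R^{n+1}$ is of class $C^2_+$, and if $m\ge m_0(C,\eta)$, then the random polytope above with $\lceil(1+\eta)m\rceil$ points has expected volume error less than $\delta(C,\mathcal P_m^i)$.
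\end{cor}

Let $\vartheta_n$ be the least density of a covering of $\R^n$ by equal balls. It plays the role of $\kappa_n\del_n^{n/2}$ when the error is measured in the Hausdorff metric \cite{gruber1}. Upper bounds of order $n\log n$ are due to Rogers (see \cite{rogers}) and Dumer \cite{dumer}. In 1959, Coxeter, Few and Rogers \cite{cfr} proved the simplex bound $\vartheta_n\ge(e^{-3/2}-o(1))\,n$, and to our knowledge its leading term has not been improved since.

\begin{teo}\label{cover}
We have
\[
\liminf_{n\to+\infty}\frac{\vartheta_n}{n}\ge\frac1{\sqrt e}.
\]
\end{teo}

\noindent Both theorems are asymptotic, and the proof gives no useful rate of convergence. We do not claim that Theorem \ref{cover} is sharp.

The bounds of \cite{chen,cfr} are proved one simplex at a time, and for a single simplex they are sharp. We use the whole vertex set instead. We replace barycentric coordinates by the solution of a strictly convex problem and study how the weight of one vertex responds when the point moves. For independent random data, such responses are computed by leaving out one sample, as in the theory of Marchenko and Pastur \cite{mp} and in \cite{ek}. A related linear program with Gaussian data is analysed in \cite{mzz}. The main point here is that the leave-one-out formula survives as an inequality for deterministic vertex sets. Moving away from a vertex along a ray takes the place of deleting it, and an entropy estimate for the heat flow takes the place of independence.

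\section{Preliminaries}\label{tools}
We write $\|x\|$ for the Euclidean norm, $x\cdot y$ for the inner product, $P_Y$ for the orthogonal projection onto a subspace $Y$, and $t_\pm=\max\{\pm t,0\}$.

\paragraph{Interpolation and Delone tilings.}
If $x$ has barycentric coordinates $\alpha_v(x)$ in a simplex with vertices $v$, then the error at $x$ of the linear interpolation of $\|\cdot\|^2$ is
\[
W(x)=\sum_v\alpha_v(x)\|x-v\|^2 .
\]
Gruber \cite{gruber2} obtains $\del_n$ from this model problem. We need only the following consequence of his definition: there are triangulations with at most $m$ vertices which cover $[0,1]^n$ and whose errors $W_m$ satisfy
\begin{align}\label{defdel}
\limsup_{m\to+\infty}\,m^{\frac2n}\int_{[0,1]^n}W_m(x)\dif x\le\del_n .
\end{align}

A set $S\subset\R^n$ is \emph{periodic} if it is a finite union of translates of a lattice. Its density, that is, the number of its points per unit volume, is denoted by $\varrho(S)$. The mean of a periodic function over a period is denoted by $\E$.

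Triangulating the Delone cells of $S$ gives a periodic tiling by simplices with vertex set $S$, in which no circumscribed ball has a point of $S$ in its interior. We call it a \emph{Delone tiling}. If $x$ lies in such a simplex, with circumcenter $c$ and circumradius $r$, then every convex combination $x=\sum_{v\in S}\alpha_vv$ satisfies
\begin{align}\label{delone}
\sum_v\alpha_v\|x-v\|^2=\sum_v\alpha_v\|v-c\|^2-\|x-c\|^2\ge r^2-\|x-c\|^2=W(x).
\end{align}

\paragraph{Normalized sets.}
A periodic set $S$ is \emph{normalized} if $\kappa_nn^n\varrho(S)=n$, so that a ball of radius $n$ contains $n$ points on average. For $v\in S$ put
\[
u_v(x)=\frac{x-v}{n},\qquad\lambda_v(x)=\frac n2\bigl(\|u_v(x)\|^2-1\bigr).
\]
Then $\nabla\lambda_v=u_v$, $\operatorname{div}u_v=1$ and
\begin{align}\label{taylor}
\lambda_v(x+h)=\lambda_v(x)+h\cdot u_v(x)+\frac{\|h\|^2}{2n}.
\end{align}
All families $g=(g_v(x))_{v\in S}$ below are invariant under translation of both $v$ and $x$ by a period. We write
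\[
\av{g}=\frac1n\,\E\sum_{v\in S}g_v .
\]
Equivalently, $\av g$ is the average of $(\kappa_nn^n)^{-1}\int_{\R^n}g_v\dif x$ over the finitely many classes of points $v$ modulo periods. So we may integrate by parts and change variables for each $v$ separately. In particular, $\av{\mathbf 1_{\lambda\le t}}=(1+2t/n)_+^{n/2}\le e^t$. Hence
\begin{align}\label{intensity}
\av{\varphi(\lambda)}\le\int_{\R}\varphi(t)e^t\dif t
\end{align}
for every non-negative, non-increasing function $\varphi$.

The next lemma says that, seen from a typical point, no two nearby points of $S$ form a markedly obtuse angle.

\begin{lema}\label{obtuse}
Let $L>0$ and $0<\eta<1$. For a normalized set $S$, let $A$ be the set of those $x$ for which there are $v,w\in S$ with $\lambda_v(x),\lambda_w(x)\le L$ and $u_v(x)\cdot u_w(x)<-\eta$. Then $\E\mathbf 1_A\to0$ as $n\to+\infty$, uniformly in $S$.
\end{lema}

\begin{proof}
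Put $t=\eta/4$. Let $x$ be uniform modulo periods, and let $g$ be an independent centered Gaussian vector with covariance $(t/n)\Id$. Then $x'=x+ng$ is uniform modulo periods and independent of $g$.

For $x\in A$ choose a pair $v,w$ as in the statement, and put $h=(u_v+u_w)/2$. Then $\|h(x)\|^2\le\frac12-2t+L/n$ and $h(x')=h(x)+g$. By Chebyshev's inequality, for large $n$ the inequalities
\begin{gather*}
\|u_v(x')\|^2,\ \|u_w(x')\|^2\le1+t+n^{-1/4},\\
\|h(x')\|^2\le\tfrac12-t+n^{-1/4},\qquad g\cdot h(x')\ge t-n^{-1/4}
\end{gather*}
all hold with probability at least $1/2$, given $x$.

Now condition on $x'$ instead. The number $N(x')$ of points satisfying the bound in the first line has mean at most $\exp(nt/2+o(n))$. For a fixed pair, the Gaussian tail bound shows that the second line holds with probability at most $\Pi=\exp(-nt/(1-2t)+o(n))$. Therefore
\[
\tfrac12\E\mathbf 1_A\le\E\min\{1,N^2\Pi\}\le\sqrt{\Pi}\;\E N\longrightarrow0 .\qedhere
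\]
\end{proof}

\section{A Periodic Framework and Applications}
The results of the introduction are deduced in Section \ref{proof} from the following statement.

\begin{teo}\label{main2}
There is a sequence $\eta_n\to0$ such that every periodic tiling of $\R^n$ by simplices, with vertex set $S$ and interpolation error $W$, satisfies
\[
\kappa_n\,\varrho(S)\,(\E W)^{\frac n2}\ge\bigl(e^{-1}-\eta_n\bigr)\,n .
\]
\end{teo}

\noindent By Jensen's inequality, the same bound holds with $(\E W^p)^{1/p}$ in place of $\E W$, for every $p\ge1$. The passage from interpolation to covering is due to Chen \cite{chen}, and we include the short argument.

\begin{cor}\label{percover}
If $S\subset\R^n$ is periodic and the balls of radius $r$ centered at its points cover $\R^n$, then
\[
\kappa_nr^n\varrho(S)\ge\Bigl(\frac{n+2}{n+1}\Bigr)^{\frac n2}\bigl(e^{-1}-\eta_n\bigr)\,n .
\]
\end{cor}

\begin{proof}
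Consider a simplex of a Delone tiling of $S$, with vertices $v_0,\dots,v_n$ and centroid $\bar v$. Its circumradius is at most $r$, so $Q=\sum_i\|v_i-\bar v\|^2\le(n+1)r^2$. On the simplex, $\alpha_i\alpha_j$ has mean $(1+\delta_{ij})/((n+1)(n+2))$. Hence $W=\sum_i\alpha_i\|v_i-\bar v\|^2-\|x-\bar v\|^2$ has mean $Q/(n+2)$. Thus $\E W\le\frac{n+1}{n+2}r^2$, and Theorem \ref{main2} applies.
\end{proof}

\section{Proof of Theorem \ref{main2}}
After scaling, $S$ is normalized. Put
\[
\Theta=\frac n2\Bigl(\frac{\E W}{n^2}-1\Bigr),\qquad\text{so that}\qquad\kappa_n\varrho(S)(\E W)^{\frac n2}=n\Bigl(1+\frac{2\Theta}{n}\Bigr)^{\frac n2}.
\]
We have to show that $\Theta\ge-1-o(1)$, and we may assume that $\Theta\le0$.

Fix $0<a_0<a_1$, $\frac12\le\beta<1$ and $0<\nu\le\frac14$. Put $\eps=1-\beta$, and let $a\in[a_0,a_1]$. In this section, $C$ denotes constants depending only on $a_0,a_1,\beta,\nu$. The symbol $o(1)$ and the words ``for large $n$'' refer to $n\to+\infty$ with all other parameters fixed. They are uniform in the tiling and in $a$.

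\paragraph{A regularized problem.}
For $x\in\R^n$ consider
\[
\Phi_x(\mu)=\sum_{v\in S}\Bigl(\mu_v\lambda_v(x)+\frac a2\mu_v^2+\nu\mu_v\log\mu_v\Bigr)+\frac{\beta}{2\eps}\Bigl\|\sum_{v\in S}\mu_vu_v(x)\Bigr\|^2
\]
on the set of weights $\mu_v\ge0$ with $\sum_v\mu_v=n$ and $\sum_v\mu_v\|v\|^2<+\infty$. We first construct its minimizer.

Let $\psi:\R\to(0,+\infty)$ be the inverse of $\mu\mapsto a\mu+\nu\log\mu$. Then $\psi(t)\le e^{t/\nu}$ and $\psi'=\psi/(a\psi+\nu)$. For $y\in\R^n$ there is a unique $\ell(y)$ such that the numbers
\[
\mu_v=\psi\bigl(\ell(y)-\lambda_v(y)\bigr)
\]
have sum $n$. The function $\ell$ is periodic, and it is smooth by the implicit function theorem. For fixed $S$, the $\mu_v$ and their derivatives have Gaussian decay in $\|y-v\|$. This justifies the differentiations of sums and the integrations by parts below. Put
\begin{gather*}
\gamma_v=\frac{\mu_v}{a\mu_v+\nu}\le\min\Bigl\{\frac1a,\frac{\mu_v}{\nu}\Bigr\},\qquad
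\bar u=\frac{\sum_v\gamma_vu_v}{\sum_v\gamma_v},\\
\tilde u_v=u_v-\bar u,\qquad H=\sum_v\gamma_v\tilde u_v\tilde u_v^T .
\end{gather*}
For given weights $\gamma_v$, the vectors $\tilde u_v$ do not depend on the point at which the $u_v$ are evaluated.

Differentiating $\sum_v\mu_v=n$ gives $\nabla_y\mu_v=-\gamma_v\tilde u_v$. So the map $m(y)=\frac1n\sum_v\mu_vv$ has Jacobian $H$. Since $H$ is positive semidefinite, the map
\[
y\mapsto x=\eps y+\beta m(y)
\]
is a diffeomorphism of $\R^n$, and it commutes with the periods. From now on, $y,\mu_v,\gamma_v,\bar u$ and $H$ are regarded as functions of $x$, and $u_v,\lambda_v$ are evaluated at $x$. With $z=y-x$ and $b=\sum_v\mu_vu_v=x-m(y)$, we have
\begin{align}\label{deriv}
z=\frac\beta\eps\,b,\qquad\D y=R:=(\eps\Id+\beta H)^{-1},\qquad\nabla\mu_v=-\gamma_vR\tilde u_v .
\end{align}
By \eqref{taylor}, the partial derivative of $\Phi_x$ with respect to $\mu_v$ at $\mu(x)$ is
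\[
\lambda_v(x)+z\cdot u_v(x)+a\mu_v+\nu\log\mu_v+\nu=\ell(y)+\nu-\frac{\|z\|^2}{2n},
\]
which does not depend on $v$. By convexity, $\mu(x)$ minimizes $\Phi_x$.

The eigenvalues of $R$ lie in $(0,1/\eps]$. So $z$ is $C$-Lipschitz, and $\D b=\frac\eps\beta(R-\Id)$ has operator norm at most $1$. Moreover, $\sum_v(h\cdot\nabla\mu_v)^2\le a^{-1}h\cdot RHRh\le C\|h\|^2$, and $\gamma_v$ is a $\nu^{-1}$-Lipschitz function of $\mu_v$. Therefore
\begin{align}\label{lip}
\sum_v\bigl(\gamma_v(x')-\gamma_v(x)\bigr)^2\le C\|x'-x\|^2 .
\end{align}

\begin{lema}\label{apriori}
Let $F(a)=\frac1n\E\min\Phi_x$. There is $C_0$, depending only on $a_0$ and $a_1$, such that
\begin{gather}
\log a-1-C_0\nu\le F(a)\le\Theta+a+2\nu,\label{Fbounds}\\
\av{\mu^2}+\av{\mu|\lambda|}+\frac1n\E\|b\|^2\le C_0 .\label{moments}
\end{gather}
\end{lema}

\begin{proof}
The weights $\mu'_v=n\alpha_v(x)$ given by the tiling satisfy $\sum_v\mu'_vu_v=0$, $\av{\mu'\lambda}=\Theta$ and $\av{\mu'\log\mu'}\le\av{\mu'^2}=2n/(n+2)$. This gives the upper bound in \eqref{Fbounds}.

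We shall use the elementary inequality
\begin{align}\label{gibbs}
p\log p\ge p\log p'+p-p',\qquad p,p'>0 .
\end{align}
It gives $\mu\log\mu\ge-2\mu\lambda_+-e^{-2\lambda_+}$. Also $\mu\lambda_-\le\frac a4\mu^2+\lambda_-^2/a$. By \eqref{intensity}, both $\av{e^{-2\lambda_+}}$ and $\av{\lambda_-^2}$ are at most $2$. Hence
\[
\frac12\av{\mu\lambda_+}+\frac a4\av{\mu^2}+\frac1{2n}\E\|b\|^2\le F(a)+\frac2a+2\nu\le a+\frac2a+1 .
\]
This proves \eqref{moments} and, after enlarging $C_0$, that $\av{\mu\log\mu}\ge-C_0$. Finally,
\[
\mu\lambda+\frac a2\mu^2\ge\mu\log a-\frac1{2a}(\log a-\lambda)_+^2 .
\]
Since $\av\mu=1$ and $\av{(\log a-\lambda)_+^2}\le2a$, the lower bound in \eqref{Fbounds} follows.
\end{proof}

The theorem rests on the following estimate.

\begin{prop}\label{key}
We have $\displaystyle\frac12\av{\mu^2}\le\frac1{a+\beta}+o(1)$.
\end{prop}

Assume it for the moment. The function $F$ is concave, being a mean of minima of affine functions of $a$, and $\frac12\av{\mu^2}$ is a supergradient. Thus
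\[
F(a_1)-F(a_0)\le\log\frac{a_1+\beta}{a_0+\beta}+o(1),
\]
and \eqref{Fbounds} yields
\[
\Theta\ge-1+\log\beta-\log\Bigl(1+\frac1{a_1}\Bigr)-a_0-(C_0+2)\nu-o(1).
\]
Choose $a_0$ small, $a_1$ large and $\beta$ close to $1$, and then choose $\nu$ small. This gives $\Theta\ge-1-o(1)$, as required. The rest of the section proves Proposition \ref{key}.

\paragraph{Rays and the heat flow.}
Let $\sP$ be the probability measure on pairs $(v,x)$, taken modulo periods, with expectation $\sE g=\av{\mu g}$. Since $\sum_v\mu_v=n$, the point $x$ is uniform under $\sP$. By \eqref{moments},
\begin{align}\label{tight}
\sE\bigl(\mu_v+|\lambda_v|\bigr)\le C,\qquad\sE\|u_v\|^2=1+o(1).
\end{align}
For a pair $(v,x)$ and $\tau\ge0$ put
\[
x_\tau=v+e^{\tau/n}(x-v),\qquad(T_\tau g)_v(x)=g_v(x_\tau).
\]
This is the flow of $u_v$, so $\partial_\tau T_\tau g=u\cdot\nabla T_\tau g=T_\tau(u\cdot\nabla g)$. The map $x\mapsto x_\tau$ has Jacobian determinant $e^\tau$. If $\tau$ and $\lambda_v(x)$ are bounded, then $\lambda_v(x_\tau)=\lambda_v(x)+\tau+o(1)$.

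Let $\sP_s$ be the law of $(v,x,\tau)$, where $(v,x)$ has law $\sP$ and $\tau$ is independent and uniform in $[0,s]$. Its expectation is denoted by $\sE_s$. We study $\sP_s$ by comparison with the heat flow. Put
\[
p_v=p_v^t=e^{t\Delta}\mu_v,\qquad j_v=\nabla p_v+p_vu_v,\qquad I(t)=\av{\|j\|^2/p}.
\]
Thus $p_v^t(x)$ is the expectation of $\mu_v(x+\sqrt{2t}\,Z)$, where $Z$ is a standard Gaussian vector. As $Z$ is centered and $\Delta\lambda_v=1$,
\begin{align}\label{heat}
\sum_vp_v=n,\qquad\sum_vp_vu_v=e^{t\Delta}b,\qquad\av{p\lambda}=\av{\mu\lambda}+t .
\end{align}

\begin{lema}\label{fisher}
If $s\ge2$, then $\int_0^sI(t)\dif t\le C\log s$ for large $n$.
\end{lema}

\begin{proof}
Integration by parts gives $\av{u\cdot\nabla p}=-1$, and \eqref{heat} gives $\av{p\|u\|^2}=1+o(1)$. By de Bruijn's identity \cite{stam},
\[
I(t)=\av{\|\nabla p\|^2/p}-1+o(1)=-\frac{\dif}{\dif t}\av{p\log p}-1+o(1).
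\]
At $t=0$ we have $\av{\mu\log\mu}\le\av{\mu^2}\le C$. At $t=s$ we apply \eqref{gibbs} with $p'=(1+s)^{-1}e^{-(1+1/s)\lambda_+}$, for which $\av{p'}\le1$ by \eqref{intensity}. Since $\av{p\lambda_-}^2\le\av{\mu^2}\av{\lambda_-^2}\le C$, we have $\av{p^s\lambda_+}\le s+C$. Therefore
\[
\av{p^s\log p^s}\ge-\log(1+s)-(1+1/s)(s+C)\ge-s-C\log s,
\]
and the claim follows by integration.
\end{proof}

\begin{lema}\label{meanq}
Let $q=u_v(x_\tau)\cdot R(x_\tau)u_v(x_\tau)$. If $s\ge2$, then
\[
\sE_sq\le1+C\sqrt{\frac{\log s}{s}}+o(1).
\]
\end{lema}

\begin{proof}
Put $\varphi_v=u_v\cdot z$, so that $\nabla\varphi_v=(R-\Id)u_v+z/n$. Let $G(t)=\av{p^t\,T_{s-t}\varphi}$ for $0\le t\le s$. Then
\[
G'(t)=\av{\Delta p\;T_{s-t}\varphi}-\av{p\,u\cdot\nabla T_{s-t}\varphi}=-\av{j\cdot\nabla T_{s-t}\varphi}.
\]
For $\tau\le s\le n$ we have $\|z(x_\tau)\|\le\|z(x)\|+Cs\|u_v(x)\|$, and hence
\[
\|\nabla T_\tau\varphi\|\le C\bigl(\|u\|+\|z\|/n\bigr).
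\]
Since $\E\|z\|^2\le Cn$, this gives $\av{p\|\nabla T_\tau\varphi\|^2}\le C$. So $|G'|\le C\sqrt I$, and by Lemma \ref{fisher},
\[
|G(s)-G(0)|\le C\sqrt{s\log s}.
\]
By \eqref{heat}, $G(s)=\frac1n\E(z\cdot e^{s\Delta}b)$ and $\sE\varphi=\frac1n\E(z\cdot b)$. Both are at most $C$ in absolute value. Hence
\[
s\,\sE_sT_\tau(u\cdot\nabla\varphi)=G(0)-\sE\varphi\le C\sqrt{s\log s}.
\]
Finally, $u\cdot\nabla\varphi=u\cdot Ru-\|u\|^2+\varphi/n$, where $\sE_sT_\tau\|u\|^2=1+o(1)$ and $\sE_s|T_\tau\varphi|\le C(\sqrt n+s)$.
\end{proof}

The next two lemmas show that $u_v(x_\tau)$ behaves like a generic direction with respect to objects determined by the point $x_\tau$ alone. In both, the threshold for $n$ does not depend on these objects.

\begin{lema}\label{subspace}
For every $\eta\in(0,1)$ there are $d(\eta)>0$ and $s(\eta)$ such that the following holds for $s\ge s(\eta)$ and large $n$. If $Y(x)$ is a measurable periodic family of subspaces with $\E\dim Y\le d(\eta)n$, then
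\[
\sP_s\bigl(\|P_{Y(x_\tau)}u_v(x_\tau)\|>\eta\bigr)\le\eta .
\]
\end{lema}

\begin{proof}
Put $d=\frac1n\E\dim Y$ and $g_v=\min\{1,\|P_Yu_v\|^2\}$. Differentiating the second identity in \eqref{heat} gives
\[
\sum_vp_vu_vu_v^T=\Id-e^{t\Delta}\D b+\sum_vu_vj_v^T .
\]
Multiply by $P_Y$ and take traces. Since $\D b$ has norm at most $1$,
\[
\sum_vp_v\|P_Yu_v\|^2\le2\dim Y+\frac12\sum_vp_v\|P_Yu_v\|^2+\frac12\sum_v\frac{\|j_v\|^2}{p_v}.
\]
So $\av{p^tg}\le4d+I(t)$. By the symmetry of $e^{t\Delta}$ and Lemma \ref{fisher},
\begin{align}\label{gauss}
\frac1s\int_0^{2s}\av{\mu\,e^{t\Delta}g}\dif t\le8d+\frac{C\log s}{s}.
\end{align}

We transfer this bound to rays. Fix $L\ge1$, a point $v$, and a sphere $\{v+r\theta:\|\theta\|=1\}$ on which $|\lambda_v|\le L$. Then $r=n+O(L)$. For $1\le t\le2s$ define a random number $\tau$ and a random unit vector $\theta'$ by
\[
r\theta+\sqrt{2t}\,Z=re^{\tau/n}\theta' .
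\]
The law of $\tau$ does not depend on $\theta$. Write $Z=Z_1\theta+Z'$ with $Z'\perp\theta$, so that
\[
e^{2\tau/n}=\bigl(1+\sqrt{2t}\,Z_1/r\bigr)^2+2t\|Z'\|^2/r^2 .
\]
With probability $1-o(1)$ we have $|\,\|Z'\|^2-n|\le n^{3/4}$. In that case, for $|Z_1|\le2$,
\[
\tau=t+\sqrt{2t}\,Z_1+o(1),\qquad\partial\tau/\partial Z_1=\sqrt{2t}+o(1).
\]
Hence, for large $n$, the density of $\tau$ is at least $c/\sqrt t$ on $[t-\sqrt t,t]$, where $c>0$ is an absolute constant.

Given $\tau$, the vector $\theta'$ has density proportional to $e^{k\,\theta\cdot\theta'}$ for some $k>0$, with respect to the uniform probability measure $\dif\theta'$. The corresponding Markov operator $M$ is symmetric, and it is positive semidefinite, as one sees by expanding the exponential. Since $M1=1$, we have $\int hMh\dif\theta\ge(\int h\dif\theta)^2$ for every $h$.

Let $h^\tau=\min\{\mu,L\}\,T_\tau g$. Then $\mu\ge h^\tau$ and $T_\tau g\ge h^\tau/L$. So on our sphere
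\[
\int\mu_v\,M(T_\tau g)_v\dif\theta\ge\frac1L\Bigl(\int h^\tau_v\dif\theta\Bigr)^2 .
\]
Integrate against the density of $\tau$ over $1\le\tau\le s$ and $\tau\le t\le\tau+\sqrt\tau$. This gives
\[
\int_0^{2s}\!\!\int\mu_v\,e^{t\Delta}g_v\dif\theta\dif t\ge\frac{c}{2L}\int_1^s\Bigl(\int h^\tau_v\dif\theta\Bigr)^2\dif\tau .
\]
Now integrate over the spheres with $|\lambda_v|\le L$, whose total mass is at most $e^L$ by \eqref{intensity}. By the Cauchy--Schwarz inequality, the left side of \eqref{gauss} is at least
\[
\frac{c}{2Le^L}\Bigl(\frac1s\int_1^s\av{\mathbf 1_{|\lambda|\le L}\,h^\tau}\dif\tau\Bigr)^2 .
\]
Together with \eqref{tight}, this shows that
\[
\sE_sT_\tau g\le\frac1s+\frac CL+C\sqrt{Le^L\Bigl(d+\frac{\log s}{s}\Bigr)} .
\]
Choose $L$ large, and then $d$ small and $s$ large, so that the right side is at most $\eta^3$. Markov's inequality completes the proof.
\end{proof}

\begin{lema}\label{spread}
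Let $B>0$ and $\sigma,\eta\in(0,1)$. The following holds for $s\ge s(B,\sigma,\eta)$ and large $n$. If $\mathcal Z(x)$ is a measurable periodic family of finite subsets of the unit ball with $\E\#\mathcal Z\le Bn$, then
\[
\sP_s\bigl(|\zeta\cdot u_v(x_\tau)|>\sigma\text{ for some }\zeta\in\mathcal Z(x_\tau)\bigr)\le\eta .
\]
\end{lema}

\begin{proof}
Put $\rho=\sigma^2/2$. For integers $0\le k\le2s$, let $Y_k(x)$ be spanned by the eigenvectors of $\sum_{\lambda_w\le k}u_wu_w^T$ with eigenvalues greater than $s^2e^k$. Let $Y=\sum_kY_k$. Taking traces and using \eqref{intensity}, we get $\E\dim Y\le2(2s+1)n/s^2$.

Call $(v,x,\tau)$ \emph{good} if
\[
\mu_v(x)\le L,\quad|\lambda_v(x)|\le L,\quad\tau\ge\sqrt s,\quad\|P_{Y(x_{\tau/2})}u_v(x_{\tau/2})\|\le\rho/8 .
\]
Note that $(v,x,\tau/2)$ has law $\sP_{s/2}$. By \eqref{tight} and Lemma \ref{subspace}, we can fix $L$ so that, for all large $s$ and then large $n$, the triple is good with probability at least $1-\eta/2$.

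For a good triple, consider the points $w\in S$ with
\begin{align}\label{partner}
\lambda_w(x_\tau)\le\tau+L+1,\qquad u_v(x_\tau)\cdot u_w(x_\tau)\ge\rho .
\end{align}
By \eqref{taylor}, they satisfy $\lambda_w(x_{\tau/2})\le k:=\lceil\tau-\rho\tau/2+L+2\rceil$, and $k\le2s$ if $s$ is large. At the point $x_{\tau/2}$ they also satisfy $u_w\cdot P_{Y^\perp}u_v\ge\rho/2$. Since $Y^\perp\subset Y_k^\perp$, their number is at most
\[
N_\tau=8\rho^{-2}s^2e^{\tau-\rho\tau/2+L+3}.
\]

Now fix $\tau$, a point $x'$ and $\zeta\in\pm\mathcal Z(x')$. Let $G$ be the set of $v\in S$ such that $\zeta\cdot u_v(x')>\sigma$ and the triple $(v,x,\tau)$ with $x_\tau=x'$ is good. Every $v\in G$ has $\lambda_v(x')\le\tau+L+1$. So the bound on the number of solutions of \eqref{partner} gives
\[
2\rho(\#G)^2\le\Bigl\|\sum_{v\in G}u_v(x')\Bigr\|^2\le\rho(\#G)^2+2N_\tau\#G ,
\]
that is, $\#G\le2N_\tau/\rho$.

Change variables from $x$ to $x'=x_\tau$. Given $\tau\ge\sqrt s$, the probability that the triple is good and the event in the statement occurs is then at most
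\[
\frac{Le^{-\tau}}{n}\cdot2Bn\cdot\frac{2N_\tau}{\rho}\le32\,BLe^{L+3}\rho^{-3}s^2e^{-\rho\sqrt s/2}.
\]
This is less than $\eta/2$ for large $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $\eta\in(0,1)$. We show that, for large $n$,
\begin{align}\label{goal}
\frac12\av{\mu^2}\le\frac1{a+\beta}+C\sqrt\eta .
\end{align}
Recall that $C$ depends neither on $\eta$ nor on the parameters chosen below.

\medskip
\noindent\emph{Step 1: discarding distant points.} For $K\in[1,+\infty]$ let
\[
R_K=\Bigl(\eps\Id+\beta\sum_{\lambda_w\le K}\gamma_wu_wu_w^T\Bigr)^{-1}.
\]
The matrix $R-R_\infty$ has rank at most one and norm at most $1/\eps$. The trace norm of $R_K-R_\infty$ is at most $\eps^{-2}\sum_{\lambda_w>K}\gamma_w\|u_w\|^2$. By $\gamma_w\le\mu_w/\nu$ and \eqref{moments}, the mean trace norm of $R_K-R$ is therefore at most $Cn/K$ for $n\ge K$.

Let $Y$ be spanned by the eigenvectors of $R_K-R$ with eigenvalues of modulus greater than $\eta$. Then $\E\dim Y\le Cn/(K\eta)$. Fix a finite $K\ge1/\eta$ such that this is at most $d(\eta)n$. Put $q_K=u_v(x_\tau)\cdot R_K(x_\tau)u_v(x_\tau)$. By Lemma \ref{subspace} and \eqref{tight}, for $s\ge s(\eta)$ and large $n$,
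\begin{align}\label{qK}
\sP_s\bigl(q_K\le q+C\eta\bigr)\ge1-2\eta .
\end{align}

\medskip
\noindent\emph{Step 2: a test vector.} Let $N(x)=\{w:\lambda_w(x)\le K+1\}$ and $K_1=Ke^{K+1}$. Let $X(x)$ be the subspace orthogonal to $\bar u$ and to the eigenvectors of $\sum_{w\in N}u_wu_w^T$ with eigenvalues greater than $K_1$. By \eqref{intensity},
\[
\E\codim X\le1+2n/K\le3\eta n .
\]
Put $\hat R=R^{1/2}P_{R^{-1/2}X}R^{1/2}$. This matrix has range $X$ and satisfies $\hat RR^{-1}\hat R=\hat R$. Moreover, $R-\hat R$ is positive semidefinite, and
\begin{align}\label{codim}
\beta\sum_v\gamma_v\,\tilde u_v\cdot(R-\hat R)\tilde u_v\le\tr\bigl((R-\hat R)R^{-1}\bigr)=\codim X .
\end{align}

For a pair $(v,x)$ let $\xi=\hat Ru_v$, and let $\xi_w=u_w\cdot\xi=\tilde u_w\cdot\xi$ for $w\in S$. Then $\|\xi\|\le\|u_v\|/\eps$ and
\begin{align}\label{energy}
\xi_v=\xi\cdot R^{-1}\xi=\eps\|\xi\|^2+\beta\sum_w\gamma_w\xi_w^2 .
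\end{align}
In particular, $0\le\gamma_v\xi_v\le1/\beta$. With $K_2=2K_1/\eps^2$, the definition of $X$ gives
\begin{align}\label{frame}
\sum_{w\in N}\xi_w^2\le\tfrac12K_2\|u_v\|^2 .
\end{align}

Since $\av{\operatorname{div}(\mu^2u)}=0$, it follows from \eqref{deriv} that
\[
\frac12\av{\mu^2}=\av{\mu\gamma\,\tilde u\cdot Ru}=\sE(\gamma_v\xi_v)+\av{\mu\gamma\,\tilde u\cdot(R-\hat R)u}.
\]
By the Cauchy--Schwarz inequality and \eqref{codim}, the last term is at most $C\sqrt\eta\,\av{\mu^2\|u\|^2}^{1/2}$. As $\mu_v\le n$, we have $\mu^2\|u\|^2\le\mu^2+2\mu|\lambda|$. Therefore
\begin{align}\label{reduce}
\frac12\av{\mu^2}\le\sE(\gamma_v\xi_v)+C\sqrt\eta .
\end{align}

\medskip
\noindent\emph{Step 3: the length of the ray.} For a triple $(v,x,\tau)$, let a prime denote evaluation at $x'=x_\tau$. Put $N^*=\{w:\lambda'_w\le K\}$ and
\[
\phi=R_K'u_v',\qquad f_w=\gamma'_w\,u'_w\cdot\phi\quad(w\in N^*).
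\]
The numbers $f_w$ are the inner products of $u'_v$ with the vectors $\gamma'_wR'_Ku'_w$. These vectors depend only on $x'$ and have norm at most $C$, and their mean number over a period is at most $e^Kn$. So Lemma \ref{spread} applies to them after scaling.

We define numbers $\sigma_k$ and $s_k$, independent of $n$, starting from $\sigma_1=1$. Given $\sigma_k$, use Lemmas \ref{meanq} and \ref{spread} to choose $s=s_k\ge\max\{s(\eta),K/\eta\}$ such that, for large $n$,
\begin{align}\label{choice}
\sE_sq\le1+\eta,\qquad\sP_s\bigl(|f_w|\le\eta\sigma_k/K_2\text{ for all }w\in N^*\bigr)\ge1-\eta .
\end{align}
Then put $\sigma_{k+1}=\min\{\sigma_k,\eta/(s_k\sqrt{K_2})\}$.

By \eqref{frame} and \eqref{tight}, $\sE\sum_{w\in N}\xi_w^2\le K_2$ for large $n$. Hence there is an index $k\le\lceil K_2/\eta^2\rceil$ with
\begin{align}\label{gap}
\sE\sum_{w\in N,\ \sigma_{k+1}<|\xi_w|\le\sigma_k}\xi_w^2\le\eta^2 .
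\end{align}
Take $s=s_k$. The index may depend on the tiling and on $a$, but it lies in a fixed finite range. So one threshold for $n$ serves in all cases.

\medskip
\noindent\emph{Step 4: comparison of the two ends of the ray.} For large $n$, the following all hold with $\sP_s$-probability at least $1-C\eta$:
\begin{itemize}
\item[(i)] $|\lambda_v|\le K$ and $\tau\ge3K$; consequently $\|u_v\|^2,\|u'_v\|^2\le2$, $\|x'-x\|\le2s$ and $v\notin N^*$;
\item[(ii)] $N^*\subset N$ and $\#N\le n^{3/2}$;
\item[(iii)] $q_K\le q+C\eta$, and $|f_w|\le\eta\sigma_k/K_2$ for all $w\in N^*$;
\item[(iv)] the sum in \eqref{gap} is at most $\eta$.
\end{itemize}
Indeed, (i) follows from \eqref{tight} and $s\ge K/\eta$, (iii) from \eqref{qK} and \eqref{choice}, and (iv) from \eqref{gap}.

For (ii), recall that $x$ is uniform and that $\E\#N\le e^{K+1}n$. If (i) holds and $w\in N^*$, then $\lambda_w\le K+3s$ by \eqref{taylor}. By Lemma \ref{obtuse}, outside an event of probability $o(1)$ all such $w$ satisfy $u_v\cdot u_w\ge-1/(2s)$. Since $x'-x$ is a multiple of $u_v$ with coefficient in $[0,2s]$, \eqref{taylor} now gives $\lambda'_w\ge\lambda_w-1$. Thus $w\in N$.

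Assume (i)--(iv). By the definition of $R_K$,
\[
u'_v=\eps\phi+\beta\sum_{w\in N^*}f_wu'_w,\qquad q_K=\eps\|\phi\|^2+\beta\sum_{w\in N^*}\frac{f_w^2}{\gamma'_w}\le C .
\]
Take the inner product of the first identity with $\xi$. Since $\|u'_w-u_w\|\le2s/n$ for all $w$, and $\sum_{w\in N^*}|f_w|\le Cn^{3/4}$, we get
\[
\xi_v=\eps\,\phi\cdot\xi+\beta\sum_{w\in N^*}f_w\xi_w+o(1).
\]
By \eqref{frame} and (iii), the terms with $|\xi_w|>\sigma_k$ contribute at most $\eta$. Let $J$ be the set of the remaining $w\in N^*$. The Cauchy--Schwarz inequality gives
\begin{align}\label{cs}
\xi_v\le\sqrt{q_K}\,\Bigl(\eps\|\xi\|^2+\beta\sum_{w\in J}\gamma'_w\xi_w^2\Bigr)^{1/2}+2\eta .
\end{align}

Next we replace $\gamma'_w$ by $\gamma_w$. Use (iv) for the terms with $|\xi_w|>\sigma_{k+1}$, and \eqref{lip} and \eqref{frame} for the others. This gives
\[
\sum_{w\in J}|\gamma'_w-\gamma_w|\,\xi_w^2\le\frac\eta a+Cs\,\sigma_{k+1}\sqrt{K_2}\le C\eta .
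\]
Since $v\notin J$, it follows from \eqref{energy} that the expression in parentheses in \eqref{cs} is at most $\xi_v-\beta\gamma_v\xi_v^2+C\eta$. The numbers $\xi_v$, $q$ and $q_K$ are at most $C$. So \eqref{cs} and (iii) yield
\[
\xi_v^2\le q\bigl(\xi_v-\beta\gamma_v\xi_v^2\bigr)+C\eta .
\]
Hence $\xi_v\le q/(1+\beta\gamma_vq)+C\sqrt\eta$. As $\gamma_v\le1/a$, we conclude that
\[
\gamma_v\xi_v\le\frac{q}{a+\beta q}+C\sqrt\eta .
\]

On the exceptional event we use $\gamma_v\xi_v\le1/\beta$. The function $q\mapsto q/(a+\beta q)$ is concave and increasing on $[0,+\infty)$. So Jensen's inequality and \eqref{choice} give
\[
\sE(\gamma_v\xi_v)\le\frac1{a+\beta}+C\sqrt\eta .
\]
Together with \eqref{reduce}, this is \eqref{goal}.
\end{proof}

This completes the proof of Theorem \ref{main2}.

\section{Proof of Theorem \ref{teoprin} and Theorem \ref{cover}}\label{proof}

\begin{proof}[Proof of Theorem \ref{teoprin} and Corollary \ref{random}]
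Let $S_m$ be the vertex set of the triangulation in \eqref{defdel}. The periodic set $S_m+\mathbb Z^n$ has density at most $m$. By \eqref{delone}, the error $W$ of a Delone tiling of this set satisfies $W\le W_m$ on $[0,1]^n$. So Theorem \ref{main2} gives
\[
\kappa_nm\Bigl(\int_{[0,1]^n}W_m(x)\dif x\Bigr)^{\frac n2}\ge\bigl(e^{-1}-\eta_n\bigr)n .
\]
Letting $m\to+\infty$, we obtain $\kappa_n\del_n^{n/2}\ge(e^{-1}-\eta_n)n$.

In the other direction, $\del_n\le\ran_n$. Moreover, $(n/(n+2))^{n/2}\to e^{-1}$ and
\[
\frac n2\log\frac{\Gamma(n+2+\frac2n)}{\Gamma(n+2)}=\log n+O(1/n).
\]
Thus $\kappa_n\ran_n^{n/2}\sim n/e$, which proves the limit. The second form of the theorem follows from Stirling's formula
\[
\kappa_n^{-2/n}=\frac{n}{2\pi e}(\pi n)^{1/n}\bigl(1+O(n^{-2})\bigr).
\]
In particular, $(\ran_n/\del_n)^{n/2}\to1$. So $(1+\eta)^{-2/n}\ran_n<\del_n$ for large $n$, and the corollary follows from \eqref{gruber} and its random counterpart.
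\end{proof}

\begin{proof}[Proof of Theorem \ref{cover}]
The number $\vartheta_n$ is the infimum of the densities of periodic coverings by equal balls (see \cite[Chapter 1]{rogers}). Since $(\frac{n+2}{n+1})^{n/2}\to\sqrt e$, the claim follows from Corollary \ref{percover}.
\end{proof}

\end{document}
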